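# How Much Does the Second View Gain in Dual Graph Regularized Latent Low-Rank Representation?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual graph regularized low-rank representation (DGLRR) reconstructs a data matrix from its samples and its features at once, on the grounds that noise may hide low-rank structure from a single view. However, existing comparisons of one-view and two-view low-rank representation assume clean data or a denoised dictionary, and there the second view does not lower the optimal value. In this paper, we determine how far it can lower that value in the actual convex model with $\ell_1$ error. For $N\times N$ data, graphs of bounded degree without isolated vertices, and graph weight $\beta$ with $1+\beta\le N^{1/10}$, the largest ratio of the two optimal values is $\Theta((1+\beta)^{1/4}N^{3/8})$. It is attained on symmetric matrices, so the gain comes from coupling the views rather than choosing the better one. We also find the whole trade-off between the two values and, for fixed graph weights, the sharp ratio whenever samples are at least as numerous as features. All these bounds are tight up to constant factors.**

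***Index Terms*— Latent low-rank representation, dual graph regularization, nuclear norm, $\ell_1$ approximation, mutually unbiased bases.**

## I. Introduction

Low-rank representation (LRR) [7] writes a data matrix as $X=XZ+E$, where $Z$ has small nuclear norm and $E$ is sparse. Without noise its optimal value is $\operatorname{rank}X$. With noise, the optimal value serves as a robust rank of the data as seen from the columns. Latent LRR (LatLRR) [8] adds a term $GX$, which reconstructs the data from the rows. Yin *et al.* [14] proposed DGLRR, in which $Z$ and $G$ are further regularized by a sample graph and a feature graph.

The motivation given in [14] is that row rank equals column rank, but noise can make this rank harder to see from one side than from the other. This raises a quantitative question: *how much simpler can a noisy matrix look to the dual model than to the one-view graph model that it replaces?* We know of no earlier bound in either direction.

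The answer is a polynomial factor with exponent $3/8$. Without graph terms, some $N\times N$ matrices have cost $(1-o(1))N$ in each single view and cost at most $4N^{5/8}$ in the two views together. Conversely, a two-view cost of $o(N^{5/8})$ forces both one-view costs to be $o(N)$.

This paper makes three contributions.

1) We determine the largest one-view cost compatible with a given two-view cost, including its dependence on the graph weight.
2) We find the sharp gain for $d\times n$ data with $d\le n$. It has three regimes, and it is unbounded even for two features.
3) We give an explicit procedure that converts any two-view representation into a one-view one, and data sets on which its loss is optimal. These can have unit-norm samples and nearest-neighbor graphs built as in [14].

Section II reviews earlier work, and Section III states the main results. Section IV presents the conversion and Section V the extremal data. Section VI concludes, and the Appendix proves the theorems.

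## II. Related Work

### A. One-View and Two-View Representation

Zhang *et al.* [15] described all solutions of noiseless LatLRR. Its optimal value is $\operatorname{rank}X$, which is attained with $G=0$. Zhang *et al.* [16] showed that, if the dictionary $X$ is replaced by $X-E$, both LRR and LatLRR reduce to one nonconvex robust PCA problem. These are the closest results to ours, and in both the ratio of optimal values is one. Neither covers a noisy dictionary or the graph terms of [9], [13], [14].

Pan and Gillis [11] showed that selecting both rows and columns can be much more economical than selecting either alone. Their gap relies on nonnegative coefficients and already occurs without noise.

### B. Approximation in the $\ell_1$ Norm

Song *et al.* [12] proved that approximating a matrix from a few of its columns can lose a factor of about $\sqrt m$ against the best rank-$m$ approximation in $\ell_1$; see also [10]. Their hard instance places an identity matrix beside a Gaussian block. Our examples use the same amplification of a diagonal error, inside a new block structure.

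The matching $\sqrt m$ estimate in our upper bound is a standard change of density, in the spirit of [6]. We also borrow the log-determinant potential of online regression [1], [4].

## III. The Gain of the Second View

### A. Problem Formulation

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms. Let $X\in\mathbb R^{d\times n}$, and let $L_Z$ and $L_G$ be the Laplacians of unweighted graphs on the samples and the features. The optimal value of DGLRR [14, (5)] is

$$
F_{\rm dual}(X)=\min_{X=GX+XZ+E}\ \|Z\|_*+\|G\|_*+\lambda\|E\|_1+\tfrac\beta2\operatorname{tr}(ZL_ZZ^T)+\tfrac\gamma2\operatorname{tr}(GL_GG^T).
$$

Imposing $G=0$ gives graph regularized LRR [14, (4)], whose value we denote by $F_{\rm col}(X)$. Thus $F_{\rm dual}\le F_{\rm col}$. Let $F_{\rm row}(X)$ be the value of the one-view model for $X^T$, with the feature graph and weight $\gamma$.

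Replacing $X$ by $\lambda X$, we may assume $\lambda=1$. Except in Section V-C, the two graphs are arbitrary but given, with all degrees between $1$ and $\Delta$. In particular, $\|L_Z\|,\|L_G\|\le2\Delta$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\Delta$, unless stated otherwise.

### B. Square Data

*Theorem 1 (Sharp Gain):* Let $d=n=N$ be sufficiently large, let $\gamma=\beta\ge0$, and suppose $\theta:=1+\beta\le N^{1/10}$. For every $k\ge1$,

$$
\sup\{F_{\rm col}(X):F_{\rm dual}(X)\le k\}\ \asymp\ \min\left\{\theta N,\ \theta^{1/2}N^{1/4}k+N^{1/6}k^{4/3}\right\}.\tag{1}
$$

Moreover,

$$
\sup_{X\ne0}\frac{F_{\rm col}(X)}{F_{\rm dual}(X)}\ \asymp\ \theta^{1/4}N^{3/8}.\tag{2}
$$

Both statements remain true if $X$ is required to be symmetric and $F_{\rm col}$ is replaced by $\min\{F_{\rm col},F_{\rm row}\}$.

### C. More Samples Than Features

*Theorem 2 (Three Regimes):* Fix $\beta,\gamma\ge0$. For $2\le d\le n$, with constants depending on $\Delta,\beta,\gamma$,

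$$
\sup_{X\ne0}\frac{F_{\rm col}(X)}{F_{\rm dual}(X)}\ \asymp\
\begin{cases}
(dn)^{1/6},& d\le n^{1/2},\\
n^{1/4},& n^{1/2}\le d\le n^{3/5},\\
(d^5n)^{1/16},& n^{3/5}\le d\le n.
\end{cases}\tag{3}
$$

## IV. Eliminating the Feature View

Suppose that $k>0$ and

$$
X=GX+XZ+E,\qquad \|Z\|_*+\|G\|_*+\|E\|_1\le k.\tag{4}
$$

We construct a matrix $Z'$ for which both $\|Z'\|_*$ and $\|X-XZ'\|_1$ are small.

### A. Splitting the Data

Obtain $X_0$ from $X$ by deleting the singular values above $1$. Obtain $G_0$ and $Z_0$ from $G$ and $Z$ by deleting those above $1/2$. Put

$$
H_G=G_0(I-G_0)^{-1},\qquad H_Z=Z_0(I-Z_0)^{-1},
$$

$$
\begin{aligned}
A_1&=H_GE+H_GX_0Z_0,\\
A_2&=H_GE-EH_Z+H_GG_0X_0H_Z-H_GX_0Z_0H_Z.
\end{aligned}
$$

For a chosen $a\in\{1,2\}$, define $\Lambda$ by

$$
X(I-aZ_0)=\Lambda+E+A_a.\tag{5}
$$

We shall see that $\Lambda$ has rank at most $9k$. The task is to remove $\Lambda$ and most of $A_a$ without greatly amplifying $E$.

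### B. Weighted Sequential Regression

Let $w_j$ be the least integer power of $4$ with $w_j\ge\|Ee_j\|_1+k/n$, and put $D=\operatorname{diag}(w_j)$. Then

$$
\sum_jw_j\le8k,\qquad \|D^{-1/2}\|\le\sqrt{n/k},\tag{6}
$$

and the weights take $O(\log2n)$ distinct values. Group the columns by weight, and number the groups in decreasing order of weight. For an $n\times n$ matrix $W$, write $\widetilde W=D^{1/2}WD^{-1/2}$.

Let $C$ be the vertical stack of those blocks $B$ in Table I that belong to the chosen $a$.

TABLE I. Blocks of $C$ and their parameters

| Block $B$ | Used for | $p_B$ | $\nu_B$ |
|---|---|---|---|
| $\sqrt{dk}\,H_GED^{-1/2}$ | $a=1,2$ | $2/3$ | $k^2\sqrt d$ |
| $\sqrt{dk}\,H_GX_0Z_0D^{-1/2}$ | $a=1$ | $1/3$ | $k^3\sqrt{dn}$ |
| $k\,D^{1/2}H_ZD^{-1/2}$ | $a=2$ | $2/3$ | $k^2\sqrt n$ |
| $\sqrt{dk}\,H_GG_0X_0H_ZD^{-1/2}$ | $a=2$ | $1/4$ | $k^4\sqrt{dn}$ |
| $\sqrt{dk}\,H_GX_0Z_0H_ZD^{-1/2}$ | $a=2$ | $1/4$ | $k^4\sqrt{dn}$ |

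Let $C_l$ consist of the columns of $C$ in group $l$. For $\mu>0$, define $S\in\mathbb R^{n\times n}$ through the blocks of $\widetilde S$:

$$
\Gamma_l=\mu I+\sum_{i\le l}C_iC_i^T,\qquad
\widetilde S_{il}=\begin{cases}C_i^T\Gamma_l^{-1}C_l,&i\le l,\\0,&i>l.\end{cases}\tag{7}
$$

Each column is thus regressed only on columns of equal or larger weight. This ordering controls the nuclear norm and the $\ell_1$ error at the same time.

### C. Overall Algorithm

**Algorithm 1** Conversion From Two Views to One

**Input:** $X,Z,G,E,k$ satisfying (4), a real budget $m\ge0$, and $a\in\{1,2\}$.

1) Form $\Lambda$, $D$ and $C$.
2) If $m<1$, set $S=0$. Otherwise compute $S$ by (7), with $\sqrt\mu=\sum_B\nu_Bm^{-1/p_B}$ summed over the blocks of $C$.
3) Let $\Pi$ be the block diagonal orthogonal projector whose $l$th block projects onto the row space of the $l$th block column of $\Lambda(I-S)$.

**Output:** $Z'=I-(I-aZ_0)(I-S)(I-\Pi)$.

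### D. Error Analysis

*Theorem 3 (Guarantee for Algorithm 1):* Put $r=m+k\log2n$ and $\bar m=\max\{m,1\}$. With absolute constants,

$$
\|Z'\|\le7,\qquad \|Z'\|_*\lesssim r,\qquad \|X-XZ'\|_1\lesssim k+k\sqrt r+\varepsilon_a,
$$

where

$$
\varepsilon_1=\frac{k^2\sqrt d}{\bar m}+\frac{k^3\sqrt{dn}}{\bar m^{5/2}},\qquad
\varepsilon_2=\frac{k^2(\sqrt d+\sqrt n)}{\bar m}+\frac{k^4\sqrt{dn}}{\bar m^{7/2}}.
$$

The proof is in the Appendix. Since $\operatorname{tr}(Z'L_ZZ'^T)\le2\Delta\|Z'\|\|Z'\|_*$, it follows that $F_{\rm dual}(X)\le k$ implies

$$
F_{\rm col}(X)\lesssim(1+\beta)r+k\sqrt r+\min\{\varepsilon_1,\varepsilon_2\}.\tag{8}
$$

This shows where $3/8$ comes from. For square data, balancing $k\sqrt m$ against $k^2\sqrt N/m$ gives $N^{1/6}k^{4/3}$, which reaches $N$ at $k=N^{5/8}$.

## V. Extremal Data Sets

For every feasible triple and every matrix $Y$,

$$
\langle Y,X\rangle=\langle X^TY,Z\rangle+\langle YX^T,G\rangle+\langle Y,E\rangle.\tag{9}
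$$

In particular,

$$
F_{\rm col}(X)\ge\langle Y,X\rangle\quad\text{if }\ \|Y\|_\infty\le1\text{ and }\|X^TY\|\le1.\tag{10}
$$

### A. A Symmetric Family

Let $Q\in\mathbb R^{M\times m}$ have orthonormal columns, and put $P=QQ^T$. For $0<\kappa\le1$ and $c\ge0$, define

$$
X=\begin{bmatrix}\kappa I&\kappa^2Q^T\\ \kappa^2Q&2\kappa^3P-cI\end{bmatrix},\quad
Z=G^T=\begin{bmatrix}0&\kappa Q^T\\0&0\end{bmatrix},\quad
E=\begin{bmatrix}\kappa I&0\\0&-cI\end{bmatrix}.\tag{11}
$$

Multiplying out gives $X=GX+XZ+E$. Hence, also after padding with zero rows and columns,

$$
F_{\rm dual}(X)\le3\kappa m+cM+\Delta(\beta+\gamma)\kappa^2m.\tag{12}
$$

If $m\ge4$ is a power of $4$, then $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$ [2], [3]. Take one of them as the standard basis. For $2\le b\le m/2$, this gives orthogonal matrices $O_1,\dots,O_b$ such that all entries of $O_i$, and of $O_iO_j^T$ for $i\ne j$, are $\pm m^{-1/2}$. We call the stack

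$$
Q=b^{-1/2}[O_1;\dots;O_b],\qquad M=bm,
$$

an *unbiased frame*.

*Lemma 4:* Let $Q$ be an unbiased frame, $\kappa\le b^{-1/2}$ and $c=\kappa^3$. There is a matrix $Y$, vanishing in its first $m$ columns, such that

$$
\|Y\|_\infty\le1,\qquad X^TY=\kappa^3\sqrt m\,T,\qquad T=\operatorname{diag}(0,I-P).
$$

*Proof:* Put $Y_0=\sqrt m\,(bP-I)$ and

$$
Y=\begin{bmatrix}0&-\kappa Q^TY_0\\0&Y_0\end{bmatrix}.
$$

The entries of $Y_0$ are $0$ or $\pm1$. Those of $\kappa Q^TY_0=\kappa\sqrt m(b-1)Q^T$ have modulus $\kappa(b-1)/\sqrt b<1$. The only nonzero block of $X^TY$ is the lower right one, which equals $\kappa^3(P-I)Y_0=\kappa^3\sqrt m(I-P)$. □

### B. Exact Recovery on an Extremal Example

On the following data, the models differ in the errors that they can identify as well as in value.

*Proposition 5:* Let $s\ge4$ be a power of $2$. In (11), take an unbiased frame with $m=s^6$ and $b=s^2$, and let $\kappa=1/s$ and $c=\kappa^3$. Then $X$ has order $s^8+s^6$, and for $\beta=\gamma=0$,

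$$
F_{\rm col}(X)=F_{\rm row}(X)\ge s^8-s^6,\qquad F_{\rm dual}(X)\le4s^5.
$$

Every two-view minimizer has exactly the diagonal error in (11), and its matrices $Z$ and $G$ have rank at most $s^6$. No one-view representation has this error.

*Proof:* The bounds follow from Lemma 4, (10) and (12). Put $\rho=\sqrt{1+\kappa^2}$, $U=\rho^{-1}[I;\kappa Q]$ and $V=[0;Q]$. Both matrices have orthonormal columns, $TU=TV=0$, and

$$
X=\kappa\rho^2UU^T-\kappa^3T.
$$

Thus $X$ is singular, and so is every one-view error. The error in (11) is invertible, which proves the last claim.

Let $u=(1+b+b/\rho)/(b-1)\le3$, and put

$$
Y_*=\begin{bmatrix}I&-\kappa^{-1}Q^T\\-\kappa^{-1}Q&-I+u(bP-I)\end{bmatrix}.
$$

The diagonal of $Y_*$ is the sign of the error in (11). Its other entries have modulus at most $3/\sqrt m<1$. Direct calculation gives $Y_*U=V/(\kappa\rho^2)$ and $TY_*=-(1+u)T$. Therefore

$$
XY_*=UV^T+\kappa^3(1+u)T,\qquad \kappa^3(1+u)<1.
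$$

By (9), every feasible triple costs at least $\langle Y_*,X\rangle$. The matrix $Z_*=(\kappa/\rho)UV^T$ satisfies $XZ_*=XZ$. Hence $(Z_*,Z_*^T,E)$ is feasible, and it attains this bound term by term.

Any minimizer $(\hat Z,\hat G,\hat E)$ must also attain it term by term. So $\hat E$ is diagonal, and both $\hat Z$ and $\hat G^T$ have the form $UAV^T$ with $A\in\mathbb R^{m\times m}$. This gives the rank bound. It also shows that $\hat GX+X\hat Z$ has zero upper left block and that $T(\hat GX+X\hat Z)T=0$.

Consequently $\hat E-E=\operatorname{diag}(0,h)$ for a vector $h$ with $(I-P)\operatorname{diag}(h)(I-P)=0$. Taking diagonal entries gives $\sum_i(I-P)_{ji}^2h_i=0$ for all $j$. The coefficient of $h_j$ is $(1-1/b)^2$, and the other coefficients sum to $(1-1/b)/b$. This system is strictly diagonally dominant, so $h=0$. □

### C. Graphs Built From the Data

In [14], the samples are normalized and both graphs join $K$ nearest neighbors. The gain persists under these conventions.

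*Proposition 6:* Fix $K\ge1$ and $\lambda>0$. For arbitrarily large $n$, there are data with $n$ unit-norm samples and at most $n$ features such that, for their own $K$-nearest-neighbor graphs and all $\beta,\gamma\ge0$,

$$
\min\{F_{\rm col},F_{\rm row}\}\gtrsim(n/K)^{3/8}F_{\rm dual},
$$

with an absolute constant.

*Proof:* Take $X,Z,G,E$ from Proposition 5 and $Y$ from Lemma 4. Put $q=K+1$ and

$$
X_1=\begin{bmatrix}w^T&w^T\\X/2&-X/2\end{bmatrix}.
$$

Since $\|X\|\le2/s$, for large $s$ we can choose $w$ so that all columns of $X_1$ have norm $\lambda q^{3/2}$. The triple

$$
Z_1=\tfrac12\begin{bmatrix}Z&-Z\\-Z&Z\end{bmatrix},\quad G_1=\begin{bmatrix}1&0\\0&G\end{bmatrix},\quad E_1=\tfrac12\begin{bmatrix}0&0\\E&-E\end{bmatrix}
$$

satisfies (4) for $X_1$ with $k=4s^5+1$. Apply (10) to $X_1$ and $X_1^T$ with the certificates

$$
\begin{bmatrix}0&0\\Y&-Y\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&Y\\0&-Y\end{bmatrix},
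$$

respectively. Both one-view values are at least $s^8-s^6$.

Let $J$ be the $q\times q$ all-ones matrix. Take Kronecker products of $X_1,E_1$ with $J/q^2$, of $Z_1,G_1$ with $J/q$, and of the certificates with $J$. All the bounds are preserved, and the columns of the resulting matrix $X_2$ have norm $\lambda$. We use $X_2/\lambda$ as the data, which with parameter $\lambda$ is equivalent to $X_2$ with parameter $1$.

Every sample and feature now has at least $K$ other copies, so all graph edges join identical vectors. Let $A$ and $A'$ be the projectors that average over identical columns and identical rows, so that $X_2A=A'X_2=X_2$. Replace the triple $(Z_2,G_2,E_2)$ by $(Z_2A,G_2A',E_2A)$. This keeps it feasible, increases none of its norms, and makes both graph terms vanish. Finally, $n=2q(s^8+s^6)$. □

## VI. Conclusion and Future Work

The second view does not lower the value of noiseless LRR, but with $\ell_1$ error it can lower the value by a factor of order $N^{3/8}$, and no more. Graph regularization multiplies this worst-case gain by $(1+\beta)^{1/4}$ in the range of Theorem 1. The effect goes beyond the asymmetry between rows and columns that motivated [14], since the extremal matrices are symmetric.

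Our results concern optimal values and, in Proposition 5, minimizers. They do not predict clustering accuracy. Inequality (8) holds for all $d$, $n$ and $\beta$, but we have not determined the sharp gain for $d\gg n$ or $\beta\gg N^{1/10}$. The largest possible ratio $F_{\rm col}/F_{\rm row}$ also remains open.

## Appendix (Proofs of Theorems 1–3)

We begin with three lemmas.

*Lemma 7:* Under (4), the matrices $X_0,G_0,Z_0,H_G,H_Z$ have nuclear norm at most $2k$, and $\operatorname{rank}\Lambda\le9k$.

*Proof:* Let $X=\sum_i\sigma_iu_iv_i^T$ be a compact SVD, and put $Y=\sum_i\min\{1,\sigma_i^{-1}\}u_iv_i^T$. Then $\|Y\|_\infty$, $\|X^TY\|$ and $\|YX^T\|$ are at most $1$. By (9), $\sum_i\min\{\sigma_i,1\}\le k$. Hence $\|X_0\|_*\le k$ and $\operatorname{rank}(X-X_0)\le k$.

The other norm bounds follow from (4) and $\|G_0\|,\|Z_0\|\le1/2$. Also, $\operatorname{rank}(G-G_0)+\operatorname{rank}(Z-Z_0)\le2k$.

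Put $E_0=X_0-G_0X_0-X_0Z_0$. Then

$$
E-E_0=(I-G_0)(X-X_0)-(X-X_0)Z_0-(G-G_0)X-X(Z-Z_0)
$$

has rank at most $4k$. The definition of $E_0$ gives

$$
G_0X_0=H_G(E_0+X_0Z_0),\qquad X_0Z_0=(E_0+G_0X_0)H_Z.
$$

Using these identities, together with $Z_0=(I-Z_0)H_Z$ and $G_0=H_G(I-G_0)$, we obtain

$$
\begin{aligned}
X_0(I-Z_0)&=E_0+G_0X_0=(I+H_G)E_0+H_GX_0Z_0,\\
X_0(I-2Z_0)&=E_0+G_0X_0-X_0Z_0\\
&=(I+H_G)E_0-E_0H_Z+H_G(G_0X_0-X_0Z_0)H_Z.
\end{aligned}
$$

Comparison with (5) yields

$$
\Lambda=(X-X_0)(I-aZ_0)+(I+H_G)(E_0-E)-(a-1)(E_0-E)H_Z.
$$

Its rank is at most $k+4k+4k$. □

*Lemma 8 (Sequential Regression):* Let $\delta=\log\det(I+C^TC/\mu)$. The matrix $S$ in (7) satisfies

$$
\|S\|\le2,\qquad\|S\|_*\le2\delta,\qquad\|\widetilde S\|_F^2\le\delta,\qquad\|C(I-\widetilde S)\|_F^2\le\mu\delta.
$$

*Proof:* Put $\tau_l=\operatorname{tr}(C_l^T\Gamma_l^{-1}C_l)$ and $\Gamma_0=\mu I$. Since $1-x\le-\log x$ for $x>0$,

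$$
\tau_l=\operatorname{tr}(I-\Gamma_l^{-1}\Gamma_{l-1})\le\log\det\Gamma_l-\log\det\Gamma_{l-1}.
$$

Thus $\sum_l\tau_l\le\delta$. Next,

$$
\sum_{i\le l}\|\widetilde S_{il}\|_F^2=\operatorname{tr}\big(C_l^T\Gamma_l^{-1}(\Gamma_l-\mu I)\Gamma_l^{-1}C_l\big)\le\tau_l.
$$

The $l$th block column of $C(I-\widetilde S)$ is $\mu\Gamma_l^{-1}C_l$, whose squared Frobenius norm is at most $\mu\tau_l$. Summing over $l$ proves the last two claims.

For $i\le l$, we have $\|\Gamma_l^{-1/2}C_i\|\le1$ and $\|\Gamma_l^{-1/2}C_i\|_F^2\le\tau_i$. Hence

$$
\|\widetilde S_{il}\|\le1,\qquad\|\widetilde S_{il}\|_*\le\sqrt{\tau_i\tau_l}\le(\tau_i+\tau_l)/2.
$$

Successive group weights decrease by a factor of at least $4$. So $S_{il}$ equals $\widetilde S_{il}$ times a factor of at most $2^{i-l}$. The $h$th block superdiagonal of $S$ therefore has spectral norm at most $2^{-h}$ and nuclear norm at most $2^{-h}\delta$. Summing over $h\ge0$ proves the first two claims. □

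*Lemma 9 (Certificates With a Graph):* There is an orthogonal projector $\Phi$, depending only on the sample graph and with all $\Phi_{jj}\ge1/2$, that has the following property. Suppose $\|Y\|_\infty\le1$ and $X^TY=tT$, where $t>0$, $\|T\|\le2$, $\operatorname{rank}T\le h$ and $\operatorname{tr}(T\Phi)\ge h/4$. Then

$$
F_{\rm col}(X)\gtrsim h\min\{t,1+\beta\}.
$$

*Proof:* The graph has no isolated vertices, so a minimal edge cover is a spanning forest of stars, each with at least two vertices. Let $\Phi$ subtract the mean on each star. Then $\Phi_{jj}\ge1/2$ and $\|Y\Phi\|_\infty\le2$. The nonzero Laplacian eigenvalues of a star are at least $1$, so $L_Z\succeq\Phi$.

For any $Z$,

$$
2\|X-XZ\|_1\ge\langle Y\Phi,X-XZ\rangle\ge t\big(h/4-\langle T,Z\Phi\rangle\big).
$$

If $\langle T,Z\Phi\rangle\le h/8$, the error term is at least $th/16$. Otherwise $\|Z\|_*\ge h/16$. Since $\|T\|_F\le2\sqrt h$, we then also have $\operatorname{tr}(ZL_ZZ^T)\ge\|Z\Phi\|_F^2\ge h/256$. □

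*Proof of Theorem 3:* Write $\|A\|_{S_p}=(\sum_i\sigma_i(A)^p)^{1/p}$. Horn's inequality [5] gives the Hölder inequality

$$
\|AA'\|_{S_p}\le\|A\|_{S_{p'}}\|A'\|_{S_{p''}},\qquad 1/p=1/p'+1/p'',\quad 0<p',p''\le\infty.
$$

We have $\|ED^{-1/2}\|_F^2\le\|E\|_1\le k$ and $\|D^{1/2}\|_F^2\le8k$. Together with Lemma 7 and (6), this shows that every block in Table I satisfies $\|B\|_{S_{p_B}}\lesssim\nu_B$.

Suppose $m\ge1$. The function $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices, and $\log(1+x^2)\le(2/p)x^p$ for $x\ge0$ and $0<p\le2$. Our choice of $\mu$ therefore gives

$$
\delta\lesssim\sum_B(\nu_B/\sqrt\mu)^{p_B}\lesssim m,\qquad
\sqrt{\mu\delta}\lesssim\sum_B\nu_Bm^{1/2-1/p_B}\lesssim\varepsilon_a.
$$

By Lemma 8,

$$
\|S\|\le2,\qquad\|S\|_*+\|\widetilde S\|_F^2\lesssim m,\qquad\|C(I-\widetilde S)\|_F\lesssim\varepsilon_a.\tag{13}
$$

If $m<1$, then $S=0$ and (13) follows from $\|C\|_F\lesssim\sum_B\nu_B$.

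Put $W=(I-S)(I-\Pi)$. Then $\|W\|\le3$ and $\Lambda W=0$. By Lemma 7, $\operatorname{rank}\Pi\lesssim k\log2n$. Since $\|I-aZ_0\|\le2$, we get $\|Z'\|\le7$. The identity

$$
Z'=S(I-\Pi)+\Pi+aZ_0W
$$

gives $\|Z'\|_*\lesssim r$.

By (5), $X-XZ'=EW+A_aW$. As $\Pi$ commutes with $D$, we have $\widetilde W=(I-\widetilde S)(I-\Pi)$, and so $\|I-\widetilde W\|_F\lesssim\sqrt r$. By Cauchy–Schwarz and (6),

$$
\begin{aligned}
\|EW\|_1&\le k+\sum_{i,j}w_i|(I-W)_{ij}|\\
&=k+\sum_{i,j}\sqrt{w_iw_j}\,|(I-\widetilde W)_{ij}|\ \lesssim\ k+k\sqrt r.
\end{aligned}
$$

For any vector $v$,

$$
\|EH_Zv\|_1\le\sum_jw_j|(H_Zv)_j|\le\sqrt{8k}\,\|D^{1/2}H_Zv\|_2.
$$

Applying $\|x\|_1\le\sqrt d\|x\|_2$ to the other terms of $A_a$, we find $\sqrt k\,\|A_av\|_1\lesssim\|CD^{1/2}v\|_2$. Hence

$$
\|A_aW\|_1\lesssim k^{-1/2}\sum_j\sqrt{w_j}\,\|C\widetilde We_j\|_2\lesssim\|C\widetilde W\|_F\lesssim\varepsilon_a,
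$$

where the last step uses (13). □

*Proof of Theorem 1:* Put $k_*=\theta^{3/4}N^{5/8}\le N^{7/10}$. For $k\ge k_*$, the right side of (1) is $\theta N$. For $k\le k_*$, it is comparable to

$$
\Psi(k)=\theta^{1/2}N^{1/4}k+N^{1/6}k^{4/3}.
$$

The choice $Z=I$ gives $F_{\rm col}\lesssim\theta N$ for every $X$. Since the left side of (1) is monotone in $k$, it suffices to treat $1\le k\le k_*$.

*Upper bound in (1).* Apply (8) with

$$
m=\min\{\theta^{-1/2}N^{1/4}k,\ N^{1/3}k^{2/3}\}\ge1.
$$

Each of $\theta m$, $k\sqrt m$ and $k^2\sqrt N/m$ is at most $\Psi(k)$. Both candidates for $m$ satisfy $m^{5/2}\ge k^2\sqrt N$: the first because $k\ge1$ and $\theta\le N^{1/10}$, and the second because $k\le N$. Hence $k^4N/m^{7/2}\le k^2\sqrt N/m$, and $\varepsilon_2\lesssim\Psi(k)$. The remaining terms satisfy

$$
\theta k\log2N\lesssim\theta^{1/2}N^{1/4}k,\qquad k\sqrt{k\log2N}\lesssim N^{1/6}k^{4/3}.
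$$

*First term of the lower bound.* Let $\eta>0$ be a small constant depending on $\Delta$. Take

$$
\kappa=\theta^{1/2}N^{-1/4},\qquad m=\lfloor\eta k/\kappa\rfloor,\qquad c=0.
$$

For large $N$, we have $1\le m\le N/4$, $\kappa\le1/8$ and $\theta\kappa\le1$. Let $M\in(N/4,N/2]$ be a power of $2$, and let $Q$ consist of $m$ columns of an orthogonal Hadamard matrix of order $M$. Pad (11) to order $N$. By (12), $F_{\rm dual}\le k$.

Now

$$
Y=\sqrt M\begin{bmatrix}0&0\\Q&0\end{bmatrix}\quad\text{gives}\quad
X^TY=\kappa^2\sqrt M\,T,\qquad T=\begin{bmatrix}I&0\\2\kappa Q&0\end{bmatrix}.
$$

Here $\|Y\|_\infty=1$, $\|T\|\le2$ and $\operatorname{tr}(T\Phi)\ge m/2-2\kappa m\ge m/4$. Also $\kappa^2\sqrt M\ge\theta/2$. Lemma 9 with $h=m$ gives $F_{\rm col}\gtrsim\theta m\asymp\theta^{1/2}N^{1/4}k$.

*Second term of the lower bound.* Let $m$ be the largest power of $4$ not exceeding $\eta N^{1/3}k^{2/3}$. Then $m\le\theta^{1/2}N^{3/4}\le N^{4/5}$. If $m^2<2N$, then $k\lesssim N^{1/4}$ and the first term of $\Psi$ already dominates.

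Otherwise put $b=\lfloor N/m\rfloor-1$, so that $2\le b\le m/2$. Use an unbiased frame with $\kappa=b^{-1/2}$ and $c=\kappa^3$, and pad to order $N$. Since $\theta\kappa\lesssim1$, inequality (12) gives

$$
F_{\rm dual}\lesssim\kappa m\asymp m^{3/2}/\sqrt N\le\eta^{3/2}k.
$$

Thus $F_{\rm dual}\le k$ for small $\eta$.

The projector $T$ of Lemma 4 has rank at least $N-3m$, so $\operatorname{tr}(T\Phi)\ge N/2-3m\ge N/4$. Moreover, $t=\kappa^3\sqrt m\asymp m^2/N^{3/2}\le\theta$. Lemma 9 with $h=N$ gives $F_{\rm col}\gtrsim m^2/\sqrt N\asymp N^{1/6}k^{4/3}$.

This proves (1). Both examples are symmetric, so the same certificates, used with the feature graph, give the same lower bounds on $F_{\rm row}$.

*Proof of (2).* For $k\ge1$, the right side of (1) divided by $k$ is $O(\theta^{1/4}N^{3/8})$, and it has this order at $k=k_*$. It remains to consider $k=F_{\rm dual}(X)<1$. Take $m=kN^{1/4}$ in (8). Then $k/\bar m\le N^{-1/4}$, so $r$ and $\varepsilon_2$ are both $O(kN^{1/4})$. Therefore $F_{\rm col}\lesssim\theta N^{1/4}k\le\theta^{1/4}N^{3/8}k$. □

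*Proof of Theorem 2:* The right side of (3) equals

$$
R=\max\left\{(d^5n)^{1/16},\ \min\{n^{1/4},(dn)^{1/6}\}\right\}.
$$

*Upper bound.* Put $k=F_{\rm dual}(X)$. The choice $Z=X^\dagger X$ gives $F_{\rm col}\lesssim d$, so we may assume $k\le d/R$. Apply (8) with $m=\min\{Rk,R^2\}$. Since $R\ge n^{1/6}$ and $R^3\ge dn^{1/8}$, we have $r\lesssim\min\{Rk,R^2\}$. It remains to show that $\min\{\varepsilon_1,\varepsilon_2\}\lesssim Rk$.

If $k\le R$, then $k/\bar m\le1/R$, and

$$
\frac{\varepsilon_1}k\le\frac{\sqrt d}R+\frac{\sqrt{dn}}{R^2},\qquad
\frac{\varepsilon_2}k\le\frac{2\sqrt n}R+\frac n{R^3}.
$$

The first bound is $O(R)$ if $R\ge(dn)^{1/6}$, and the second is $O(R)$ if $R\ge n^{1/4}$. One of these conditions always holds.

If $R<k\le d/R$, then $m=R^2$, and

$$
\frac{\varepsilon_1}k\le\frac{d^{3/2}}{R^3}+\frac{d^{5/2}n^{1/2}}{R^7}\le2R,
$$

because $R^{16}\ge d^5n\ge d^6$.

*First lower bound.* Let $g\in\mathbb R^{d-1}$ and $h\in\mathbb R^{n-1}$ be constant unit vectors. Put $\kappa=\max\{(n-1)^{-1/4},((d-1)(n-1))^{-1/6}\}$ and

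$$
X=\begin{bmatrix}\kappa&\kappa^2h^T\\ \kappa^2g&2\kappa^3gh^T\end{bmatrix},\qquad
Y=\begin{bmatrix}0&-\kappa^{-2}h^T\\0&\kappa^{-3}gh^T\end{bmatrix}.
$$

The triple $Z=\kappa e_1[0;h]^T$, $G=\kappa[0;g]e_1^T$, $E=\kappa e_1e_1^T$ is feasible, so $F_{\rm dual}\lesssim\kappa$. Also $\|Y\|_\infty\le1$ and $X^TY=\operatorname{diag}(0,hh^T)$, so $F_{\rm col}\ge1$ by (10). The ratio is therefore at least a constant times $\min\{n^{1/4},(dn)^{1/6}\}$.

*Second lower bound.* It remains to treat $n^{3/5}\le d\le n$. We may assume that $d$ is large, since the ratio is always at least $1$. Let $m$ be the largest power of $4$ not exceeding $(d^5n)^{1/8}$, so that $d^{3/4}/4\le m\le d^{5/6}$. Put

$$
b=\lfloor d/m\rfloor-1,\qquad q=\lfloor n/d\rfloor,\qquad\kappa=b^{-1/2}q^{-1/4},\qquad c=\kappa^3.
$$

Then $2\le b\le m/2$. Take $X,Z,G,E$ from (11) with an unbiased frame, and $Y,T$ from Lemma 4. Let

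$$
\Omega=\operatorname{diag}\big(I_m,\ q^{-1/2}[I_M,\dots,I_M]\big),
$$

with $q$ copies of $I_M$, so that $\Omega\Omega^T=I$. Use $X\Omega$, padded to size $d\times n$, as the data.

The triple $(\Omega^TZ\Omega,G,E\Omega)$ is feasible, and $\|E\Omega\|_1=\kappa m+\kappa^3M\sqrt q=2\kappa m$. Hence $F_{\rm dual}\lesssim\kappa m$.

The matrix $Y'=\sqrt q\,Y\Omega$ has entries of modulus at most $1$, because the first $m$ columns of $Y$ vanish. It satisfies

$$
(X\Omega)^TY'=t\,\Omega^TT\Omega,\qquad t=\kappa^3\sqrt{mq}=b^{-3/2}q^{-1/4}\sqrt m\asymp1.
$$

Applying (10) to $Y'/\max\{t,1\}$ gives $F_{\rm col}\gtrsim M-m\asymp bm$. The ratio is therefore at least a constant times $b/\kappa=\sqrt m/t\asymp(d^5n)^{1/16}$. □
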